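\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Label switching in the kernel EM algorithm for mixtures of partially linear experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric mixtures of regressions are commonly fitted by a kernel EM algorithm that is trusted to keep the component labels aligned along the smoothing covariate. We show that it can do the opposite. For two well-separated partially linear experts with a common variance, we derive the equation of motion of a label switch. Under an explicit sign condition, a vanishing fraction of wrong labels grows and never disappears. With one linear covariate it grows to about one half, and the fitted slopes nearly merge. We then change the curve update so that the likelihood decides how a switch moves. For any number of experts, the new algorithm has an exact ascent property and cannot amplify a vanishing error. For two experts, given approximate values of the finite-dimensional parameters, a centered version converges from any starting curve that is accurate on one short interval, however many spurious maxima the local likelihood has.
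\end{abstract}

\section{Introduction}

\citet{jacobs} proposed the mixture of experts, in which a covariate-dependent gate assigns each observation to one of several regressions. \citet{wu} and \citet{skhosana} studied mixtures whose components are the partially linear regressions of \citet{engle}. \citet{hwang} joined the two ideas in the mixture of partially linear experts (MoPLE),
\begin{equation}\label{model}
p(y\mid x,u)=\sum_{c=1}^C\pi_c(x)\,\phi\big(y;x^\top\beta_c+g_c(u),\sigma_c^2\big),
\qquad \pi_c(x)\propto\exp(\alpha_{0c}+x^\top\alpha_c),
\end{equation}
where $\phi$ is the normal density, $(\alpha_{0C},\alpha_C)=0$, and the curves $g_c$ are unspecified. They proved identifiability and fitted the model by a kernel Expectation Conditional Maximization (ECM) algorithm. \citet{maleki} have since treated censored and skewed responses.

However, identifiability does not imply that an algorithm finds the identified parameter. A central obstacle is label switching along $u$: a fitted curve may follow one subpopulation on part of the range and another on the rest. Unlike a global relabeling, this damages both the slopes and the clustering. The standard remedy \citep{huangyao,huangliwang} shares one E-step among all values of $u$ and updates each curve by a kernel average weighted by the posterior probabilities. \citet{hwang} use this step, and \citet{zhao} describe it as label-consistent. Its main theoretical support is an ascent property that holds asymptotically for a single iteration.

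Much more is known for parametric mixtures. \citet{bwy} established local convergence of EM. \citet{xu} and \citet{kwon} proved global convergence for two symmetric components, while \citet{jin} exhibited bad local maxima for three. To our knowledge, there is no corresponding global theory for kernel EM, and the fate of a label switch under repeated iteration has not been determined.

In this paper, we treat a label switch as a front that moves a distance of the order of the bandwidth $h$ in each iteration. Its effect is negligible in one iteration and decisive after order $1/h$ iterations. Theorem~\ref{thm:front} computes its velocity under the ECM algorithm, with the slopes updated along with the curves, and shows that the wrong labels can advance. We therefore propose a different curve update. For any $C$, it increases a penalized likelihood exactly (Theorem~\ref{thm:ascent}). Near the true finite-dimensional parameter, it cannot stop at partly correct curves unless they oscillate on the scale $h$ over a substantial part of the range (Theorem~\ref{thm:all}). For two experts, or any number of experts sharing one shape, a one-curve version converges in $O(1/h)$ iterations from a start that is accurate on a single interval of length $O(h)$ (Theorem~\ref{thm:global}).

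Several of our tools come from other fields. The calculation behind Theorem~\ref{thm:front} is a perturbation of the threshold dynamics of \citet{mbo}. The reading of a linear smoother as a penalty follows \citet{buja}; see also \citet{nychka} and \citet{gavaskar}. Lemma~\ref{lem:wave} is a version of a known principle for traveling waves in ecology \citep{weinberger,wang} and coding theory \citep{kudekar}, for which we include a proof.

The rest of the paper proceeds as follows. Section 2 reviews the ECM algorithm and derives the motion of a label switch. Section 3 presents the new update and its guarantees. Section 4 concerns starting values and stopping, and Section 5 discusses what remains open.

\section{Label switching in mixtures of partially linear experts}

\subsection{The kernel ECM algorithm}

Let $Z$ be the latent label, and let $\theta$ collect the gate coefficients, slopes and variances. Write $\ell(x,y;\theta,\gamma)$ for the logarithm of \eqref{model} with $g(u)$ replaced by $\gamma\in\R^C$, and $z_c(x,y;\theta,\gamma)$ for the posterior probability of $Z=c$. We assume the following throughout.

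\begin{enumerate}
\item[(A1)] The observations $(x_i,u_i,y_i)$, $i\le n$, are an i.i.d.\ sample from \eqref{model} with parameter $(\theta^*,g^*)$. The curves $g_c^*$ are Lipschitz and the pairs $(\beta_c^*,\sigma_c^{*2})$ are distinct. The point $\theta^*$ lies in a compact box $\Theta$ on which all variances are at least $\tau>0$.
\item[(A2)] The density of $(X,U)$ on $\mathcal X\times[0,1]$ is bounded away from zero and infinity, and is Lipschitz in $u$ uniformly in $x$. The set $\mathcal X\subset\R^p$ is compact with nonempty interior.
\item[(A3)] The kernel $K$ is a symmetric Lipschitz density on $\R$, supported on $[-1,1]$, with $K(0)>0$. The bandwidth satisfies $h\to0$ and $nh^3\ge\log n$.
\end{enumerate}

Let $F$ be the distribution function of $K$, let $K_h=K(\cdot/h)/h$, and let $[\,\cdot\,]_B$ denote truncation to $[-B,B]$. ``With high probability'' means with probability tending to one. The constant $M$ may change from line to line but does not depend on $n$ or on the iteration. With $\nabla$ denoting differentiation in $\gamma$,
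\begin{equation}\label{hess}
\nabla_c\ell=z_c\,\frac{y-x^\top\beta_c-\gamma_c}{\sigma_c^2},\qquad
\nabla^2\ell\succeq-\operatorname{diag}(z_c/\sigma_c^2)\succeq-\tau^{-1}I,
\end{equation}
because $\nabla^2\ell+\operatorname{diag}(z_c/\sigma_c^2)$ is the posterior covariance of the complete-data score.

In the algorithm of \citet{hwang}, the E-step computes $z_{ic}=z_c(x_i,y_i;\theta^{(t)},g^{(t)}(u_i))$. Let $\bar x_c(u)$ and $\bar y_c(u)$ be the averages of the $x_i$ and $y_i$ with weights $z_{ic}K_h(u_i-u)$. CM-step 1 sets
\begin{equation}\label{cm1}
g_c^{(t+1)}(u)=\bar y_c(u)-\bar x_c(u)^\top\beta_c^{(t)}.
\end{equation}
CM-step 2 obtains $\beta_c^{(t+1)}$ by regressing $y_i-\bar y_c(u_i)$ on $x_i-\bar x_c(u_i)$ with weights $z_{ic}$, and also updates the gate and the variances.

We measure the fit at $u$ by the Kullback--Leibler divergence
\[
D(\theta,\gamma,u)=E\{\ell(X,Y;\theta^*,g^*(u))-\ell(X,Y;\theta,\gamma)\mid U=u\}.
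\]
It is smooth in $(\theta,\gamma)$, and on bounded sets it and its derivatives in $(\theta,\gamma)$ are Lipschitz in $u$. The first assertion below is the identifiability theorem of \citet{hwang} at a fixed $u$.

\begin{lemma}\label{lem:id}
If $D(\theta,\gamma,u)=0$, then $(\theta,\gamma)$ is a relabeling of $(\theta^*,g^*(u))$. The Hessian of $D$ in $(\theta,\gamma)$ at $(\theta^*,g^*(u))$ is positive definite.
\end{lemma}

\begin{proof}
For almost every $x$ the true normal components are distinct. A finite normal mixture determines its mixing distribution \citep{teicher}. Thus, if $D=0$, then for almost every $x$ some permutation matches the weights, means and variances. One permutation does so on a set of positive measure. Since the means and log-odds are affine in $x$, it matches all coefficients.

The Hessian is the Fisher information. A null direction gives $\sum_c\pi_c\phi_cP_c=0$, where $\phi_c$ is the $c$th component density and $P_c$, the directional derivative of $\log(\pi_c\phi_c)$, is a polynomial in $y$. The ratio of two distinct normal densities tends to zero or infinity at least exponentially as $y\to\infty$. Hence every $P_c$ vanishes for almost every $x$. Its coefficients of degree two, one and zero show in turn that the direction has no variance, mean or gate component.
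\end{proof}

Let $\G_B$ be the class of functions on $[0,1]$, with values in a Euclidean space of fixed dimension, that are bounded by $B$ and have Lipschitz constant at most $B/h$. The next lemma lets one event serve for all iterations.

\begin{lemma}\label{lem:unif}
Suppose that $\varphi(x,y;\theta,\gamma)$ and its first derivatives in $(\theta,\gamma)$ are bounded by a multiple of $(1+|y|+|\gamma|)^k$, and let $1\le B\le\log n$. With high probability,
\[
n^{-1}\sum_iK_h(u_i-u)\,\varphi(x_i,y_i;\theta,g(u_i))
\]
is within $MB^{k+1}\{\log n/(nh)\}^{1/2}$ of its expectation, uniformly over $u\in[0,1]$, $\theta\in\Theta$ and $g\in\G_B$.
\end{lemma}

\begin{proof}
Cover $[0,1]$ by $O(1/h)$ intervals of length $h$. For $u$ in one of them, only observations in the tripled interval $I$ enter. By Chebyshev's inequality, $\sum_{u_i\in I}(1+|y_i|)^{2k}\le Mnh$ for all these $I$, with probability $1-O(1/(nh^2))$.

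Each average has variance $O(B^{2k}/(nh))$. By symmetrization it therefore suffices to bound the averages with independent random signs inserted. Given the data, these form a sub-Gaussian process for the metric
\[
MB^{k+1}(nh)^{-1/2}\big\{|u-\tilde u|/h+|\theta-\tilde\theta|+\sup\nolimits_I|g-\tilde g|/B\big\}.
\]
For the metric in braces, the index set has bounded diameter and $\epsilon$-entropy $O(1/\epsilon)$. Chaining bounds the sub-Gaussian norm of the supremum by $MB^{k+1}(nh)^{-1/2}$ \citep[Sections 2.2 and 2.3]{vdvw}. A union bound over the intervals completes the proof.
\end{proof}

For fixed $B$ the error in Lemma~\ref{lem:unif} is $O(h)$. In particular, with high probability $\hat f(u)=n^{-1}\sum_iK_h(u_i-u)$ is bounded away from zero and infinity. Put $W_i(u)=K_h(u_i-u)/\{n\hat f(u)\}$. The bound on the sums over $I$ and the Lipschitz property of $K$ also give, with high probability and for all $B\ge1$,
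\begin{equation}\label{lip}
\sum_iW_i(\cdot)\,m_i\in\G_{MB}\quad\text{whenever }|m_i|\le B(1+|y_i|)\text{ for all }i.
\end{equation}

\subsection{Motion of a label switch}

In this subsection $C=2$, $U$ is uniform and independent of $X$, and $\sigma_1^*=\sigma_2^*$. The true curves are
\[
g_1^*=\Delta+b_1,\qquad g_2^*=b_2,
\]
where $b_1$ and $b_2$ are fixed and $\Delta$ is a large constant. Thus expert 1 is the upper one, and the two groups hardly overlap. We run the ECM algorithm with a common fitted variance. The gate and this variance may be updated by any rule that keeps them in the ranges allowed by $\Theta$.

Let $z_{ic}(\rho)$ equal $\one\{Z_i=c\}$ for $u_i>\rho$ and $\one\{Z_i\ne c\}$ for $u_i\le\rho$. We start at $\theta^{(0)}=\theta^*$ and use $z_{ic}(\rho_0)$ as the output of the first E-step. The start is therefore perfect except that the labels are exchanged on $[0,\rho_0]$.

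Put $\bar\pi_j=P(Z=j)$, $\mu_j=E(X\mid Z=j)$ and $A_j=\bar\pi_j\operatorname{Var}(X\mid Z=j)$, and define
\begin{align*}
\beta_1(\rho)&=\{(1-\rho)A_1+\rho A_2\}^{-1}\{(1-\rho)A_1\beta_1^*+\rho A_2\beta_2^*\},\qquad \beta_2(\rho)=\beta_1(1-\rho),\\
\omega(\rho)&=\tfrac12(\bar\pi_1-\bar\pi_2)(\mu_1-\mu_2)^\top\{\beta_1(\rho)-\beta_2(\rho)\}.
\end{align*}

\begin{theorem}\label{thm:front}
For every sufficiently large fixed $\Delta$, the following holds with high probability for all $\rho_0\in[4h,1-4h]$. There are points $\rho_1=\rho_0+O(h/\Delta)$, $\rho_2,\ldots$ such that, for $t\ge1$ and until $\rho_t$ leaves $[3h,1-3h]$, the iterate $(\theta^{(t)},g^{(t)})$ and its posterior probabilities satisfy
\begin{gather}
n^{-1}\sum_i|z_{i1}-z_{i1}(\rho_t)|=O(\Delta^{-1}),\qquad \beta_c^{(t)}=\beta_c(\rho_t)+O(\Delta^{-1}),\label{state}\\
\rho_{t+1}=\rho_t+\frac{h}{8\bar\pi_1\bar\pi_2K(0)\Delta}\,\big\{\omega(\rho_t)+O(\Delta^{-1/2})\big\}.\label{motion}
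\end{gather}
With $t_0=M\Delta(\log\Delta)/h$, there are two consequences.
\begin{enumerate}
\item[(a)] If $\omega(0)>0$, there is a constant $\rho_*>0$ such that $\rho_*\le\rho_t\le1-\rho_*$ for all $t\ge t_0$. If also $p=1$, then $|\rho_t-\frac12|+|\beta_1^{(t)}-\beta_2^{(t)}|=O(\Delta^{-1/2})$ for all $t\ge t_0$.
\item[(b)] If $\omega(0)<0$, $p=1$ and $|\rho_0-\frac12|\ge M\Delta^{-1/2}$, then $\rho_t$ comes within $3h$ of an end of $[0,1]$ by time $t_0$.
\end{enumerate}
None of the constants depends on $\Delta$, $n$, $t$ or $\rho_0$.
\end{theorem}

\begin{proof}
Enlarge $\Theta$ to contain all slopes within distance one of the paths $\beta_c(\rho)$. Write $\delta=\beta_1-\beta_2$, and choose $B$ with $|x^\top\delta|\le B-1$ on $\mathcal X\times\Theta$. Put
\[
s=8\bar\pi_1\bar\pi_2K(0)\Delta,\qquad \xi=s(u-\rho)/h,\qquad \kappa=\min(\bar\pi_1,\bar\pi_2)/3.
\]
Say that $g$ \emph{switches at} $\rho$ if $g\in\G_{\Delta^2}$ and, for all $u$,
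\begin{equation}\label{switch}
\big|[g_1-g_2]_B-[\xi]_B\big|\le\Delta^{-1/2},\qquad
\kappa\Delta\le\frac{g_1+g_2}{2}\le(1-\kappa)\Delta,\qquad |g_c|\le2\Delta.
\end{equation}
We follow one iteration from such a $g$, with $\rho\in[3h,1-3h]$. Since $\Delta$ is fixed as $n\to\infty$, every term that tends to zero with $n$ may be taken smaller than $\Delta^{-3}$. This includes the errors in Lemma~\ref{lem:unif} for $\varphi=z_c$, $z_cx$ and $z_cy$.

\emph{E-step.} If $\bar m$ is the midpoint of the two fitted means, then
\begin{equation}\label{odds}
\log(z_1/z_2)=(y-\bar m)\{x^\top\delta+g_1(u)-g_2(u)\}/\sigma^2+O(1).
\end{equation}
Let $\varepsilon$ be the regression error, and suppose that $|\varepsilon|\le\kappa\Delta/4$. By \eqref{switch}, $y-\bar m\ge\kappa\Delta/2$ when $Z=1$, and $y-\bar m\le-\kappa\Delta/2$ when $Z=2$. If $|x^\top\delta+\xi|\ge2\Delta^{-1/2}$, the expression in braces has the sign of $x^\top\delta+\xi$ and absolute value at least $\Delta^{-1/2}$. For such $x$ and $\xi$, therefore,
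\begin{equation}\label{hard}
\big|z_Z-\one\{x^\top\delta+\xi>0\}\big|\le\Delta^{-3}+\one\{|\varepsilon|>\kappa\Delta/4\}.
\end{equation}
The region $|\xi|\le B$ has length $O(h/\Delta)$, so \eqref{hard} gives the first part of \eqref{state}.

Let $\zeta_j(u)=E(z_j\mid Z=j,U=u)$. By \eqref{hard}, $\zeta_j=\one\{\xi>0\}+O(\Delta^{-3})$ for $|\xi|>B$. Integrating \eqref{hard} first in $\xi$ and then in $x$ gives
\begin{equation}\label{ej}
e_j:=\int_{-B}^B\big(\zeta_j-\one\{\xi>0\}\big)\,d\xi=\mu_j^\top\delta+O(\Delta^{-1/2}).
\end{equation}
Since $K$ is Lipschitz, the normalized kernel average of $\zeta_j$ around $u$ is
\begin{equation}\label{qj}
q_j=q+K(\xi/s)\,e_j/s+O(\Delta^{-2}),\qquad q=F(\xi/s).
\end{equation}
This also holds near the ends of $[0,1]$, where the window lies on one side of the switch.

\emph{CM-step 1.} The local share of expert 1 is $N=\bar\pi_1q_1+\bar\pi_2(1-q_2)$, which lies in $[\kappa,1-\kappa]$. Let $J_c(q,u)$ be the average of $\mu_j^\top(\beta_j^*-\beta_c)+b_j(u)$ over $j=1,2$, with weights proportional to $\bar\pi_1q$ and $\bar\pi_2(1-q)$. It is bounded and Lipschitz in $q$. Separating the term $\Delta\one\{Z=1\}$ from $Y-X^\top\beta_c$ in \eqref{cm1}, we find that the new curves are
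\begin{equation}\label{newg}
\begin{aligned}
g_1^+&=\Delta\bar\pi_1q_1/N+J_1(q,u)+O(\Delta^{-1}),\\
g_2^+&=\Delta\bar\pi_1(1-q_1)/(1-N)+J_2(1-q,u)+O(\Delta^{-1}).
\end{aligned}
\end{equation}
Up to $O(1)$, each lies in $[0,\Delta]$, and their midpoint lies between $\bar\pi_1\Delta/2$ and $(1-\bar\pi_2/2)\Delta$. The denominators in \eqref{cm1} are bounded below, so the Lipschitz constants are $O(\Delta/h)$. Only the first condition in \eqref{switch} remains to be checked.

Subtraction in \eqref{newg} gives
\begin{equation}\label{diff}
g_1^+-g_2^+=\frac{\Delta\bar\pi_1\bar\pi_2(q_1+q_2-1)}{N(1-N)}+J_1(q,u)-J_2(1-q,u)+O(\Delta^{-1}).
\end{equation}
Fix a large constant $T$. For $|\xi|\le T$, \eqref{qj} gives $q_j=\frac12+K(0)(\xi+e_j)/s+O(\Delta^{-2})$ and $N=\frac12+O(\Delta^{-1})$. Also $J_1(\frac12,u)-J_2(\frac12,u)=-(\bar\pi_1\mu_1+\bar\pi_2\mu_2)^\top\delta$. Hence $g_1^+-g_2^+=\xi-\nu+O(\Delta^{-1})$, where
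\[
\nu=(\bar\pi_1\mu_1+\bar\pi_2\mu_2)^\top\delta-\frac{e_1+e_2}{2}
=\tfrac12(\bar\pi_1-\bar\pi_2)(\mu_1-\mu_2)^\top\delta+O(\Delta^{-1/2})
\]
by \eqref{ej}. For $|\xi|>T$, use the monotonicity of $F$ and $N(1-N)\le\frac14$ in \eqref{diff}. The difference then has the sign of $\xi$ and absolute value at least $T-M$, with $M$ independent of $T$ once $\Delta$ is large. As $\nu$ is bounded, we may choose $T>B+M+|\nu|$. It follows that $g^+$ switches at $\rho^+=\rho+h\nu/s$. The error in \eqref{switch} does not accumulate, because $\nu$ does not depend on $u$ and absorbs it.

\emph{CM-step 2.} For $|u-\rho|>2h$, expert $c$ serves one true group $j$, with $j=c$ to the right of $\rho$ and $j\ne c$ to the left. By \eqref{hard},
\[
\bar x_c(u)=\mu_j+O(\Delta^{-2}),\qquad \bar y_c(u)=\mu_j^\top\beta_j^*+g_j^*(u)+O(\Delta^{-2}).
\]
Divide the normal equations by $n$. Observations within $2h$ of $\rho$ contribute $O(h\Delta)$, and replacing $z_{ic}$ by $z_{ic}(\rho)$ elsewhere costs $O(\Delta^{-2})$. By the law of large numbers, uniformly in $\rho$, the equations for expert 1 have matrix $(1-\rho)A_1+\rho A_2$ and right side $(1-\rho)A_1\beta_1^*+\rho A_2\beta_2^*$, up to $O(\Delta^{-1})$. For expert 2, replace $\rho$ by $1-\rho$. Thus $\beta_c^+=\beta_c(\rho^+)+O(\Delta^{-1})$.

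The first iteration is the same calculation with $e_1=e_2=0$. Induction now proves \eqref{state} and \eqref{motion}.

\emph{Consequences.} The function $\omega$ is continuous and $\omega(1-\rho)=-\omega(\rho)$. If $\omega(0)>0$, choose $\rho_*$ with $\omega\ge\omega(0)/2$ on $[0,2\rho_*]$. Within $2\rho_*$ of either end, \eqref{motion} moves the switch inward by an amount of order $h/\Delta$, and no step is of larger order. This proves the first claim of (a). For $p=1$,
\[
\beta_1(\rho)-\beta_2(\rho)=\frac{A_1A_2(1-2\rho)(\beta_1^*-\beta_2^*)}{\{(1-\rho)A_1+\rho A_2\}\{\rho A_1+(1-\rho)A_2\}}.
\]
Hence $\rho_{t+1}-\frac12=\{1-k_t\,\omega(0)h/\Delta\}(\rho_t-\frac12)+O(h\Delta^{-3/2})$, with $k_t$ bounded away from zero and infinity. Iterating this recursion gives the remaining claims.
\end{proof}

Take $p=1$ and $\rho_0=4h$ in case (a). The algorithm starts with a vanishing fraction of wrong labels and ends by misclassifying about half of the sample under either naming of the experts, although the Bayes error is exponentially small in $\Delta^2$. By Lemmas~\ref{lem:id} and~\ref{lem:unif}, it loses order $n$ of log-likelihood on the way.

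This case is not exceptional. Renaming the experts changes the sign of all three factors in $\omega(0)$. Therefore, for any gate and slopes with $\omega(0)\ne0$, one of the two vertical orders of the curves falls under (a).

The common variance enters only through \eqref{odds}, which remains valid for $|\varepsilon|\le\kappa\Delta/4$ when $|\sigma_1^2-\sigma_2^2|\le\Delta^{-2}$. If the variances are updated separately, as in \citet{hwang}, then \eqref{motion} holds until they differ by more than this. In case (a), the iterates again leave a neighborhood of $\theta^*$ that does not shrink with $n$.

\section{Estimation}

\subsection{Proposed algorithm}

We return to general $C$ under (A1)--(A3). In \eqref{cm1} each expert has its own smoother, which changes with the fit. We use one fixed smoother instead:
\begin{equation}\label{new}
g^{(t+1)}(u)=\sum_iW_i(u)\big\{g^{(t)}(u_i)+\tau\nabla\ell(x_i,y_i;\theta^{(t)},g^{(t)}(u_i))\big\}.
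\end{equation}
If all variances equal $\tau$, the $c$th coordinate in braces is $z_{ic}(y_i-x_i^\top\beta_c)+(1-z_{ic})g_c(u_i)$. An observation that does not belong to expert $c$ is thus imputed by the current fit, as in \citet{healy}, where \eqref{cm1} would drop it. CM-step 2 may be any update within $\Theta$ that does not decrease $L(\cdot,g^{(t+1)})$, where
\[
L(\theta,g)=n^{-1}\sum_i\hat f(u_i)\,\ell(x_i,y_i;\theta,g(u_i)).
\]
An ordinary EM step with weights $\hat f(u_i)$ is one choice.

For values at the design points, write $\langle a,b\rangle=n^{-1}\sum_i\hat f(u_i)a_i^\top b_i$, with norm $\|\cdot\|_n$. Let $S_{ij}=W_j(u_i)$.

\begin{theorem}\label{thm:ascent}
Suppose that $K$ has a nonnegative Fourier transform, as the triangular kernel does, and that $g^{(0)}$ is bounded by a constant. Put
\[
\mathcal P(\theta,g)=L(\theta,g)-(2\tau)^{-1}\langle g,(S^{-1}-I)g\rangle .
\]
\begin{enumerate}
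\item[(a)] Each iteration increases $\mathcal P$ by at least $\|g^{(t+1)}-g^{(t)}\|_n^2/(2\tau)$. With high probability, $\|g^{(t+1)}-g^{(t)}\|_n\le h$ for some $t\le Mh^{-2}$.
\item[(b)] If $|\theta^{(0)}-\theta^*|+\|g^{(0)}-g^*\|_n\to0$ in probability, then
\[
\sup_{t\ge1}\int_0^1D(\theta^{(t)},g^{(t)}(u),u)\,du\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The $u_i$ are almost surely distinct, so the matrix $\{K_h(u_i-u_j)\}$ is positive definite. Hence the stochastic matrix $S$ is self-adjoint for $\langle\cdot,\cdot\rangle$ with spectrum in $(0,1]$, and the penalty is nonnegative. By \eqref{hess}, the function
\[
\tilde g\mapsto L(\theta,g)+\langle\nabla\ell,\tilde g-g\rangle-(2\tau)^{-1}\big\{\|\tilde g-g\|_n^2+\langle\tilde g,(S^{-1}-I)\tilde g\rangle\big\}
\]
lies below $\mathcal P(\theta,\cdot)$ and touches it at $g$. It is $\tau^{-1}$-strongly concave, and its maximizer is $S(g+\tau\nabla\ell)$. This gives the stated increase.

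Write $g^{(1)}=Sm$. The penalty of $g^{(1)}$ is $\langle m,(I-S)Sm\rangle/(2\tau)$, and $\|m\|_n\le M$ with high probability. Thus $\mathcal P(\theta^{(0)},g^{(1)})\ge-M$, while $\mathcal P\le M$ throughout. The squared steps have a bounded sum, which proves (a).

In (b), let $m^*$ be the value of $m$ at $(\theta^*,g^*)$. The derivatives of $\nabla\ell$ grow polynomially in $y$ and $g^{(0)}$ is bounded, so $\|m-m^*\|_n\to0$ in probability. Lemma~\ref{lem:unif} gives $Sm^*=g^*+O(h)$, and $(I-S)g^*=O(h)$. Hence $\|g^{(1)}-g^*\|_n$ and the penalty of $g^{(1)}$ both tend to zero. By (a), uniformly in $t\ge1$,
\[
L(\theta^{(t)},g^{(t)})\ge\mathcal P(\theta^{(0)},g^{(1)})=L(\theta^*,g^*)-o_P(1).
\]
Each coordinate of \eqref{new} is a convex combination of old values and residuals $y_i-x_i^\top\beta_c$. All iterates are therefore bounded by $O_P(\sqrt{\log n})$, and by \eqref{lip} they lie in $\G_{\log n}$ for $t\ge1$ with high probability. Apply Lemma~\ref{lem:unif} to $\ell$ and average over $u=u_1,\ldots,u_n$. If $f$ is the density of $U$, then uniformly on $\Theta\times\G_{\log n}$,
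\[
L(\theta^*,g^*)-L(\theta,g)=\int_0^1\hat f(u)f(u)D(\theta,g(u),u)\,du+o_P(1).
\]
Since $\hat ff$ is bounded below, (b) follows.
\end{proof}

Part (b) applies to $\theta^*$ together with the curves produced by the first step of Theorem~\ref{thm:front} with $\rho_0=4h$. The failure described there is thus removed, with all parameters being updated.

We next consider where the algorithm can stop after an arbitrary start. The roughness
\[
\varrho(g)=h+h\Big(\int_0^1|g'(u)|^2\,du\Big)^{1/2}
\]
can be computed from the output. If $g\in\G_B$ has bounded slope outside $k$ switches of width $O(h)$, then $\varrho(g)=O(h+\sqrt{kh})$. The roughness is small even when there are as many as $o(1/h)$ switches.

\begin{theorem}\label{thm:all}
For each $B$ there are $M,r_0,r>0$ such that the following holds with high probability, for all $\theta\in\Theta$ and $g\in\G_B$ whose update $g^+$ under \eqref{new} satisfies $\|g^+-g\|_n\le h$.
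\begin{enumerate}
\item[(a)] There is an $M$-Lipschitz function $\Lambda$ with $\int_0^1|D(\theta,g(u),u)-\Lambda(u)|\,du\le M\varrho(g)$.
\item[(b)] If $|\theta-\theta^*|\le r$, then either
\[
\int_0^1|g-g^*|\,du\le M\{|\theta-\theta^*|+\varrho(g)\},
\]
or $|g-g^*|>r_0$ outside a set of measure $M\varrho(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\varrho=\varrho(g)$, $D(u)=D(\theta,g(u),u)$ and $m(u)=g(u)-\tau\nabla D(\theta,g(u),u)$. Then $\varrho\le M$, and $|m'|\le M(1+|g'|)$, so $h\|m'\|_2\le M\varrho$.

Divide $[0,1]$ into bins of length of order $h^2$. With high probability each contains order $nh^2$ design points. By \eqref{lip}, $g^+-g$ varies by $O(h)$ on each bin, so $\|g^+-g\|_2\le Mh$. Lemma~\ref{lem:unif} and (A2) give $g^+=K_h*m+O(h)$ on $[h,1-h]$. We work on this interval, since the rest contributes $O(h)$ to the integrals. There
\[
g-m=(K_h*m-m)+e,\qquad \|e\|_2\le Mh.
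\]
Put $w(u)=\int_{u-h}^{u+h}|m'|$. Then $\|w\|_2\le M\varrho$ and
\begin{equation}\label{grad}
\tau|\nabla D|=|g-m|\le w+|e|.
\end{equation}

We now construct the approximately conserved quantity that corresponds to translation invariance. Define
\begin{align*}
P(u)&=\int_0^hK_h(v)\int_{u-v}^um'(a)^\top\{m(a+v)-m(a)\}\,da\,dv,\\
Q(u)&=\frac12\int_0^hK_h(v)\,|m(u)-m(u-v)|^2\,dv.
\end{align*}
Then $|P|+|Q|\le w^2$, and the symmetry of $K$ gives $(P-Q)'=(m')^\top(K_h*m-m)$ almost everywhere. On the other hand,
\[
(m')^\top(g-m)=\tau(g')^\top\nabla D-\tfrac12(|g-m|^2)'.
\]
The function $b=D'-(g')^\top\nabla D$ is bounded, because $D(\theta,\gamma,u)$ is Lipschitz in its last argument. Combining these identities, we see that
\[
H=\tau D-\tfrac12|g-m|^2-P+Q\qquad\text{satisfies}\qquad H'=\tau b+(m')^\top e .
\]
Now $\int|m'||e|\le M\varrho$, and $\int|H-\tau D|\le M\varrho^2$ by \eqref{grad}. Part (a) follows with $\Lambda(u)=H(h)/\tau+\int_h^ub$.

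For (b), use Lemma~\ref{lem:id} to choose $r_0$ such that
\begin{equation}\label{local}
|\gamma-g^*(u)|\le M\{|\nabla D(\theta,\gamma,u)|+|\theta-\theta^*|\}\quad\text{when }|\gamma-g^*(u)|\le r_0.
\end{equation}
No nontrivial relabeling fixes $\theta^*$. By Lemma~\ref{lem:id} and compactness, there are $\kappa,r>0$ such that $D\ge4\kappa$ whenever $|\theta-\theta^*|\le r$, $|\gamma|\le B$ and $|\gamma-g^*(u)|\ge r_0$. By \eqref{local}, we may decrease $r$ so that $D\le\kappa$ whenever $|\theta-\theta^*|\le r$, $|\gamma-g^*(u)|\le r_0$ and $|\nabla D|\le r$.

By (a) and \eqref{grad}, the set $\mathcal E$ on which $|\nabla D|>r$ or $|D-\Lambda|>\kappa$ has measure at most $M\varrho$. Outside $\mathcal E$, we have $\Lambda\le2\kappa$ where $|g-g^*|\le r_0$, and $\Lambda\ge3\kappa$ where $|g-g^*|>r_0$. If both kinds of point occur, then $2\kappa<\Lambda<3\kappa$ on an interval of length at least $\kappa/M$. This interval lies in $\mathcal E$, so $\varrho$ is bounded below and the claim is trivial. If only one kind occurs, we obtain one of the two alternatives, the first by integrating \eqref{local}.
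\end{proof}

Part (a) says that the local fit cannot jump. A switch between two labelings can therefore be at rest only where they fit equally well.

\subsection{Global convergence}

It remains to show that the better labeling is the one that advances. We prove this when the curves are determined by one scalar curve $\eta$, in the form
\begin{equation}\label{line}
g(u)=a(u)+\lambda(u)\eta(u),
\end{equation}
where $a$ and $\lambda$ are Lipschitz, $|\lambda|\le1$, and no coordinate of $\lambda$ vanishes. Any number of experts whose curves differ by constants have this form, with $a$ and $\lambda$ constant.

So does every two-expert model. Put $\bar\pi_c(u)=P(Z=c\mid U=u)$. Then $g^*$ satisfies \eqref{line} with
\[
\eta=g_1^*-g_2^*,\qquad \lambda=(\bar\pi_2,-\bar\pi_1)^\top,\qquad a_1=a_2=\bar\pi_1g_1^*+\bar\pi_2g_2^* .
\]
Given $\theta$, we can estimate $a$ and $\lambda$ without any labels, through
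\begin{equation}\label{center}
\hat\pi_c(u)=\sum_iW_i(u)\pi_c(x_i),\qquad
\hat a_1(u)=\hat a_2(u)=\sum_iW_i(u)\Big\{y_i-\sum_c\pi_c(x_i)x_i^\top\beta_c\Big\}.
\end{equation}

Holding $\theta$, $\hat a$ and $\hat\lambda$ fixed, set $g^{(t)}=\hat a+\hat\lambda\eta^{(t)}$ and apply \eqref{new} to the remaining curve:
\begin{equation}\label{scalar}
\eta^{(t+1)}(u)=\Big[\sum_iW_i(u)\big\{\eta^{(t)}(u_i)+\tau\hat\lambda(u_i)^\top\nabla\ell(x_i,y_i;\theta,g^{(t)}(u_i))\big\}\Big]_B .
\end{equation}
We need one deterministic lemma. Its proof combines the auxiliary recursion of \citet{weinberger} with the area identity found in \citet{wang} and \citet{kudekar}.

\begin{lemma}\label{lem:wave}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Suppose that $\psi(v)<v$ on $(0,r]$, that $\psi(b)\le b$ for some $b\ge r$, and that
\begin{equation}\label{area}
\int_0^A\{v-\psi(v)\}\,dv>0\quad\text{for all }A>0.
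\end{equation}
Let $Tw=K*\psi(w)$, and let $w_0$ equal $r$ on $(-\infty,0]$ and $b$ on $(0,\infty)$. Then $T^jw_0\to0$ pointwise.
\end{lemma}

\begin{proof}
The operator $T$ preserves order and maps nondecreasing functions to nondecreasing functions. Define $w_{j+1}=\min(w_0,Tw_j)$. These functions decrease in $j$ to a nondecreasing limit $w=\min(w_0,Tw)$. Taking limits at $\pm\infty$ shows that $w(-\infty)=0$ and that $A=w(\infty)$ satisfies $\psi(A)=A$.

The function $\tilde w=Tw$ is continuous and has the same limits. Since $w\le\tilde w$, we have $\tilde w\le T\tilde w=K*m$, where $m=\psi(\tilde w)$. Integrate this inequality against $dm$ and use $F(x)+F(-x)=1$:
\[
A^2-\int_0^A\psi=\int\tilde w\,dm\le\iint F(x-\tilde x)\,dm(\tilde x)\,dm(x)=\frac{A^2}{2}.
\]
By \eqref{area}, $A=0$. Hence $w_j\to0$ pointwise.

Choose $J$ with $w_J(1)\le r$. For $j\ge J$ we have $Tw_j\le w_0$, so $T^iw_J=w_{J+i}\to0$. Write $\psi^J$ for the $J$th iterate of $\psi$. The function $T^Jw_0$ equals $\psi^J(r)$ for $x\le-J$ and never exceeds $\psi^J(b)$. The function $w_J$ is never below $\psi^J(r)$ and equals $\psi^J(b)$ for $x>J$. Thus $T^Jw_0(x)\le w_J(x+2J)$, and applying $T^i$ completes the proof.
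\end{proof}

\begin{theorem}\label{thm:global}
Let $\theta^\circ\in\Theta$, and let $a$ and $\lambda$ be as in \eqref{line}. Suppose that, for each $u$, the function $d(\eta,u)=D(\theta^\circ,a(u)+\lambda(u)\eta,u)$ has a unique global minimizer $\eta^\circ(u)$, at which its second derivative is positive. It may have any number of other local minima. Fix $B>\|\eta^\circ\|_\infty$.

There are $M,R,r,\epsilon_0>0$ such that the following holds with high probability, simultaneously for all $\theta\in\Theta$ and $\hat a,\hat\lambda,\eta^{(0)}\in\G_B$. If
\[
\epsilon:=|\theta-\theta^\circ|+\|\hat a-a\|_\infty+\|\hat\lambda-\lambda\|_\infty\le\epsilon_0,
\]
and $|\eta^{(0)}-\eta^\circ|\le r$ on some interval of length $Rh$, then the iterates \eqref{scalar} satisfy
\[
\|\eta^{(t)}-\eta^\circ\|_\infty\le M(\epsilon+h)\qquad\text{for all }t\ge M/h.
\]
\end{theorem}

\begin{proof}
No coordinate of $\lambda$ vanishes, so $d(\eta,u)\to\infty$ as $|\eta|\to\infty$, uniformly in $u$. Uniqueness makes $\eta^\circ$ continuous, and the positive second derivative makes it Lipschitz. Define
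\[
\psi_u(v)=v-\tau\,\partial_\eta d(\eta^\circ(u)+v,u).
\]
This function is locally Lipschitz in $(u,v)$ and vanishes at $v=0$. It is nondecreasing in $v$, by \eqref{hess} and $|\lambda|\le1$. There are $r\in(0,B)$ and $\kappa<1$ such that $|\psi_u(v)|\le\kappa|v|$ for $|v|\le r$ and all $u$. Moreover,
\[
\int_0^A\{v-\psi_u(v)\}\,dv=\tau\{d(\eta^\circ(u)+A,u)-d(\eta^\circ(u),u)\}.
\]
Thus the area condition \eqref{area} holds precisely because $\eta^\circ(u)$ is the global minimizer. The integral tends to infinity with $A$, so $\psi_u(b)<b$ for some $b\ge2B$.

By Lemma~\ref{lem:wave}, for each $u$ there is an $N$ with
\begin{equation}\label{block}
T_u^Nw_0(1)<r/2,\qquad\text{where }T_uw=K*\psi_u(w).
\end{equation}
Both \eqref{block} and $\psi_u(b)<b$ persist in a neighborhood of $u$. They imply $T_u^Nw_0\le w_0$, so \eqref{block} also holds for every multiple of $N$. By compactness, one $N$ and finitely many values of $b$ serve for all $u\in[0,1]$. We choose $N$ to serve also for the reflected maps $v\mapsto-\psi_u(-v)$.

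Let $v_t=\eta^{(t)}-\eta^\circ$, so that $|v_t|\le2B$. By \eqref{lip}, all iterates lie in one class $\G_M$. Apply Lemma~\ref{lem:unif} with $(\hat a,\hat\lambda,\eta^{(t)})$ in the role of $g$. Before truncation, $v_{t+1}(u)$ equals
\begin{equation}\label{recursion}
\frac{\int_0^1K_h(\tilde u-u)\,\psi_{\tilde u}(v_t(\tilde u))\,d\tilde u}{\int_0^1K_h(\tilde u-u)\,d\tilde u}+O(\epsilon+h),
\end{equation}
uniformly in $u$ and $t$. Truncation only moves this value toward zero.

Put $R=2N+2$, and suppose that $|v_t|\le r$ on an interval $[u_-,u_+]$ of length at least $Rh$. Take $u_0\in[0,1]$ within distance $h$ of this interval. By symmetry we may assume that $u_0$ is not to the left of its midpoint. In the coordinate $x=(u-u_+)/h$, we have $v_t\le w_0$ for $|u-u_0|\le Nh$. We claim that, for $j\le N$,
\[
v_{t+j}(u)\le T_{u_0}^jw_0(x)+M_j(\epsilon+h)\qquad\text{when }|u-u_0|\le(N-j)h,
\]
with constants $M_j$. This follows by induction from \eqref{recursion}. Replacing $\psi_{\tilde u}$ by $\psi_{u_0}$ costs $O(Nh)$, and $\psi_{u_0}$ is monotone and Lipschitz. The windows never reach the left end of $[0,1]$. Cutting a window at the right end can only lower the average of a nondecreasing function.

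At $u_0$ we have $x\le1$, so \eqref{block} gives $v_{t+N}(u_0)\le r$ when $\epsilon_0$ and $h$ are small. The reflected maps give $v_{t+N}(u_0)\ge-r$. Thus every $N$ iterations extend the accurate interval by $h$ at each end, within $[0,1]$. After $N\lceil1/h\rceil$ iterations it covers $[0,1]$. From then on, \eqref{recursion} gives
\[
\|v_{t+1}\|_\infty\le\kappa\|v_t\|_\infty+M(\epsilon+h)\le r,
\]
and $O(\log(1/h))$ further iterations complete the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $C=2$, take $B$ sufficiently large, and use \eqref{center} and \eqref{scalar} with $\hat\lambda=(\hat\pi_2,-\hat\pi_1)^\top$. Start from the line $\eta^{(0)}(u)=B(2u-1)$. There is $r>0$ such that, with high probability, for every $\theta\in\Theta$ with $|\theta-\theta^*|\le r$,
\[
\|g^{(t)}-g^*\|_\infty\le M(|\theta-\theta^*|+h)\qquad\text{for all }t\ge M/h.
\]
\end{corollary}

\begin{proof}
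By Lemma~\ref{lem:id}, Theorem~\ref{thm:global} applies with $\theta^\circ=\theta^*$ and $\eta^\circ=g_1^*-g_2^*$. Lemma~\ref{lem:unif} and \eqref{lip} give $\hat a,\hat\lambda\in\G_B$ and $\epsilon\le M(|\theta-\theta^*|+h)$. The starting line crosses $\eta^\circ$ by the intermediate value theorem, so it is accurate on an interval of fixed length.
\end{proof}

The corollary needs no separation, symmetry or equality of variances, and the true curves may cross or coincide.

\section{Practical issues}

Corollary~\ref{cor} requires a preliminary value of $\theta$. One can be obtained by fitting a mixture of linear experts near a single point $u_0$, that is, by maximizing $\sum_iK_h(u_i-u_0)\ell(x_i,y_i;\theta,\gamma)$ over $\theta\in\Theta$ and $|\gamma|\le B$. Lemma~\ref{lem:id} and Lemma~\ref{lem:unif}, applied to $\ell$ and its gradient, place the maximizer within $O(h)$ of a relabeling of the truth. Multiple starts are then needed only for this problem of fixed dimension. With $h=(\log n/n)^{1/3}$, the curves are recovered with uniform error of order $(\log n/n)^{1/3}$. This is the optimal rate for Lipschitz regression even when the labels are observed \citep{stone}.

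The order $1/h$ of the number of iterations cannot be improved. Suppose that $\eta^{(0)}$ follows a Lipschitz branch of spurious nondegenerate local minima of $d$ on a fixed interval. Information travels at most $h$ per iteration. The contraction at the end of the proof of Theorem~\ref{thm:global}, applied around this branch, keeps $\eta^{(t)}$ near it at all points farther than $th$ from the ends of the interval. Since a moving switch changes only a short stretch of the curves in each iteration, a loose stopping rule can mistake it for convergence. Theorem~\ref{thm:all} supports stopping when $\|g^{(t+1)}-g^{(t)}\|_n\le h$ and then checking that the roughness is small.

For users of \eqref{cm1} with $p=1$, the sign of $\omega(0)$ is that of $(\bar\pi_1-\bar\pi_2)\alpha_1^*(\beta_1^*-\beta_2^*)$, where expert 1 is the upper one. The gate and slopes of Cases I and III in \citet{hwang} give the unfavorable sign when their second curve is placed far above the first. Their reported simulations have unequal variances and no such gap, so Theorem~\ref{thm:front} does not apply to those tables.

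\section{Discussion}

We have shown that label switching in kernel EM is governed by the motion of fronts. With the usual posterior-weighted smoother, the gate and the slopes can drive a front against the likelihood and hold it inside the range permanently. With the fixed smoother of Section 3, a front can rest only between labelings that fit equally well. In the one-curve case, a short accurate stretch spreads to the whole range.

Some questions remain open. Theorem~\ref{thm:front} treats one switch between two well-separated experts, and it does not decide the case of a constant gate, where $\omega$ vanishes. Theorem~\ref{thm:global} is global in the curve but holds $\theta$ fixed, and we have not proved convergence from an arbitrary $\theta^{(0)}$. For three or more unrelated curves we have only Theorems~\ref{thm:ascent} and~\ref{thm:all}. The update then need not preserve order, and we have not excluded stationary curves that oscillate on the scale of the bandwidth. Finally, all of the results are asymptotic, and we have not measured the size of these effects in small samples.

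\end{document}
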